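# On the Best Exact Penalty Parameter for Simplicial Branch-and-Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear bilevel programs and related problems can be solved by exact penalization followed by simplicial branch-and-bound in $R^m$. We ask which penalty parameter permits the smallest search. We assume that the data are affine in the branching variables, that the objective depends only on these variables or only on the others, and that the least exact parameter $t^*$ is positive and finite. For fixed $m$ and a positive tolerance, we show that $2t^*$ is the best exact parameter on every instance, up to a factor polylogarithmic in the relative accuracy. This holds for the smallest covering by fathomed simplices and for the smallest branch-and-bound tree. For coverings we bound the cost of replacing one parameter by another, and linear bilevel programs show that the bound is sharp unless the two parameters are close.

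## 1. Introduction

Several nonconvex problems consist in minimizing a function $f$ under one difficult constraint $h=0$, where $h$ is nonnegative on the set defined by the other constraints. Linear bilevel programming and linear optimization over the weakly efficient set of a multiple objective linear program are the standard examples. For such problems there is a finite threshold $t^*$ such that minimizing $f+th$ gives the correct optimal value for all $t\ge t^*$ [5, 9, 11, 13]. Quy and Muu [11] solve the penalized dual form of a linear bilevel program by simplicial branch-and-bound in the space of the follower's multipliers. They caution against both small and large values of $t$, and their algorithm raises $t$ in fixed steps.

Earlier work on such parameters concerns their validity. Estimates of the threshold appear in [7] and [11, Proposition 4.1], and the hardness of choosing a valid big-M constant is studied in [8]. But parameters that give the same optimal value do not give the same lower bounds. *Which exact parameter permits the smallest search?* We know of no earlier result on this question.

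Let $N(t)$ be the least number of simplices in $R^m$ whose convex envelope bounds prove optimality within $\epsilon>0$. For the class of problems in Section 2, positive $t\ge t^*$ and $t'>t^*$, we prove that

$$N(t')\le C\big(\sqrt R\,\ell\big)^{m-1}N(t),\qquad R=R(t,t'):=\max\Big\{\frac{t'}{t},\ \frac{1-t^*/t}{1-t^*/t'}\Big\}. \tag{1}$$

Here $C$ depends only on $m$, and $\ell$ is the logarithm of the relative accuracy, defined in (2). If $t^*>0$, then $R(t,2t^*)\le2$ for every $t\ge t^*$. Thus the one parameter $2t^*$ competes with all the others, whatever the instance.

We show that (1) is sharp in $R$ and $\ell$ jointly when $R\ge3/2$. We also show that every finite profile $t\mapsto N(t)$ compatible with (1) occurs, up to a factor proportional to the number of parameters. The threshold $t^*$ itself can be worse than $2t^*$ by a factor of order $\epsilon^{-(m-1)/2}$. For branch-and-bound trees we prove an analogue of (1) with a larger exponent, which we do not claim to be sharp. All these results concern the smallest possible search, not the search made by a particular branching rule.

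Some of the tools are known. Logarithmic grids were used for coverings in [4], and a polylogarithmic volume bound per flag is central to the work of Vernicos and Walsh [12] on Hilbert geometries. Our saving of one logarithm follows the counting of approximate Pareto sets in [10]. The exponent $(m-1)/2$ goes back to Dudley [3], and we use it through a covering theorem of Arya, da Fonseca and Mount [1]. In convex programming, doubling a multiplier is a familiar way to control infeasibility [2, Chapter 3]. The factor 2 arises here for a different reason, given in Lemma 3.2.

## 2. The Problem Statement and Examples

Consider the problem

$$\alpha_*:=\min\{f(y,w)\mid h(y,w)=0,\ y\in Y,\ w\in W\}, \tag{P}$$

where $Y\subset R^m$ is a polytope, $m\ge2$, and $W$ is compact. The functions $f$ and $h$ are continuous on $R^m\times W$ and affine in the branching variable $y$. We assume throughout that (P) is feasible, that $h\ge0$ on $Y\times W$, and that

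$$f\text{ depends only on }y\text{ or only on }w. \tag{A}$$

For $t\ge0$ put

$$L_t:=f+th,\qquad \phi_t(y):=\min_{w\in W}L_t(y,w),\qquad \alpha(t):=\min_{y\in Y}\phi_t(y).$$

The function $\phi_t$ is concave on $R^m$. The function $\alpha$ is continuous, nondecreasing and at most $\alpha_*$. We assume that $\alpha(t)=\alpha_*$ for some $t$, denote the least such $t$ by $t^*$, and call every $t\ge t^*$ *exact*. (In [11] this word is reserved for $t>t^*$.) In the following examples $t^*$ is finite by [9] and [11, Theorem 3.2].

### 2.1. Dual Forms

In a linear bilevel program the leader minimizes a linear function $f(x)$ of $x=(u,v)$, where $v$ must solve

$$\min\{dv\mid A_2u+B_2v\le p,\ v\ge0\}.$$

Let $X$ be the set defined by the linear constraints of both levels, and put

$$\Lambda:=\{\lambda\ge0\mid B_2^T\lambda\ge-d\},\qquad h(\lambda,x):=dv+\lambda(p-A_2u).$$

As in [11], let $X$ and $\Lambda$ be bounded. The dual form is (P) with $Y=\Lambda$ and $W=X$. Here $m$ is the number of follower constraints, and $f$ depends only on $w$.

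Linear optimization over the weakly efficient set of a linear map $G$ on a polytope $X$ is similar. Take $W=X$, $y=(\lambda,\zeta)$ and $h=\lambda Gx-\zeta$. The set $Y$ is given by $\lambda$ in the unit simplex and $\zeta_0\le\zeta\le\min_{x\in X}\lambda Gx$, for a sufficiently low constant $\zeta_0$.

### 2.2. Primal Forms

The primal form of the bilevel program is obtained by taking $Y=X$ and $W=\Lambda$. Then $f$ depends only on $y$. One may replace $X$ by its image under $x\mapsto(f(x),dv,A_2u)$ to reduce the dimension. More generally, with $W$ finite, (P) includes linear minimization over the zeros of a polyhedral concave function that is finite everywhere and nonnegative on $Y$.

### 2.3. Certificates and Trees

Fix $\epsilon>0$ and put $\tau:=\alpha_*-\epsilon$. For a simplex $S\subset R^m$ of any dimension, let $\varphi_{tS}$ be the affine function on $S$ that agrees with $\phi_t$ at the vertices. The convex envelope bound [6, 11] is

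$$\beta_t(S):=\min\{\varphi_{tS}(y)\mid y\in S\cap Y\},$$

with the value $+\infty$ if $S\cap Y=\emptyset$.

A *certificate* for $t$ is a finite family of simplices that cover $Y$ and satisfy $\beta_t(S)\ge\tau$. Let $N(t)$ be the least size of a certificate. The set

$$Q_t:=\{y\in R^m\mid\phi_t(y)\ge\tau\}$$

is convex, and it contains $Y$ when $t$ is exact. Every simplex $S\subset Q_t$ satisfies $\beta_t(S)\ge\tau$.

Fix also an $m$-simplex $S_0\supset Y$. A *radial subdivision* of a simplex at a point replaces, in turn, each vertex with a positive barycentric coordinate by that point. Let $T(t)$ be the least number of leaves in a tree of radial subdivisions of $S_0$ whose leaves form a certificate. Then $N(t)\le T(t)$. For exact $t$, any algorithm that uses these subdivisions and closes the gap to $\epsilon$ with the bounds $\beta_t$ has at least $T(t)$ leaves.

Finally, put

$$\omega(t):=\max_{Y\times W}L_t-\alpha_*,\qquad \ell(t):=\log_2\Big(2+\frac{\omega(t)}{\epsilon}\Big)\ge1. \tag{2}$$

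The letters $C$ and $c$ denote positive constants that depend only on $m$.

## 3. Comparison of Penalty Parameters

In this section $t>0$ is exact, $t'>t^*$, $R=R(t,t')$ and $\ell=\ell(t')$. Note that $R\ge1$.

Call a simplex *reduced* if it lies in $Q_t$ and, for each $w\in W$, the function $f(\cdot,w)-\tau$ is either nonnegative or nonpositive on it. Assumption (A) is used only in the next lemma.

**Lemma 3.1.** (i) *Given an affine function $g$, a simplex can be divided by radial subdivisions into at most $2^m$ simplices, on each of which $g\ge0$ or $g\le0$.*

(ii) *A simplex $S$ with $\beta_t(S)\ge\tau$ can be divided by radial subdivisions into at most $4^m$ simplices $P$, each of which either misses $Y$ or has a reduced face $P^+\supset P\cap Y$. The case $P^+=P$ is allowed.*

*Proof.* (i) If $g$ has strictly opposite signs at the ends of an edge, subdivide at its zero on that edge. Each of the two new simplices has one fewer vertex with $g\ne0$. Hence the process stops at depth at most $m$.

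(ii) Apply (i) to $\varphi_{tS}-\tau$. If $f$ depends only on $y$, apply (i) again to $f-\tau$. For each resulting simplex $P$, the set $P^+:=\{y\in P\mid\varphi_{tS}(y)\ge\tau\}$ is a face of $P$ or is empty. It contains $P\cap Y$ because $\beta_t(S)\ge\tau$. It lies in $Q_t$ because $\phi_t\ge\varphi_{tS}$ on $S$. The sign condition holds by (A). ∎

The next lemma is the main step. It shows that on a reduced simplex, the barycentric expansion of $L_{t'}-\tau$ at a point of $Y$ involves only limited cancellation.

**Lemma 3.2.** *Let $P$ be a reduced simplex with barycentric coordinates $\xi_0,\dots,\xi_k$, and put $\rho:=1/(2(m+2)R)$. There are numbers $\gamma_i\ge0$ such that the functions $z_i:=1+\gamma_i\xi_i$ have the following properties.*

(i) *$1\le z_i\le2^\ell$ on $P\cap Y$.*

(ii) *If $y\in P\cap Y$, $y'\in\operatorname{aff}P$ and $|z_i(y')-z_i(y)|\le\rho z_i(y)$ for all $i$, then $y'\in Q_{t'}$.*

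*Proof.* Put

$$H:=h+\frac{f-\tau}{t},\qquad H':=h+\frac{f-\tau}{t'},\qquad \epsilon':=\frac\epsilon{t'}.$$

A point belongs to $Q_t$ exactly when $H\ge0$ there for all $w$. The same holds for $Q_{t'}$ and $H'$. On $Y\times W$ we have

$$\epsilon'\le H'\le(2^\ell-1)\epsilon'. \tag{3}$$

On this set also $f-\tau\ge-t^*h$ and $h\ge0$. Since $R/t'\ge1/t$, it follows that

$$RH'-H=(R-1)h+\Big(\frac R{t'}-\frac1t\Big)(f-\tau)\ge\Big[R\Big(1-\frac{t^*}{t'}\Big)-\Big(1-\frac{t^*}{t}\Big)\Big]h\ge0. \tag{4}$$

Let $y^0,\dots,y^k$ be the vertices of $P$, and fix $w$. On $P$ the affine function $H(\cdot,w)$ is nonnegative. The affine function $(H'-H)(\cdot,w)$ is a multiple of $f(\cdot,w)-\tau$, so it does not change sign on $P$. For $y\in P\cap Y$, the triangle inequality and (4) therefore give

$$\sum_i\xi_i(y)\,|H'(y^i,w)|\le H(y,w)+|H'(y,w)-H(y,w)|\le2R\,H'(y,w). \tag{5}$$

Define

$$\gamma_i:=\frac{\max_{w\in W}|H'(y^i,w)|}{2R\epsilon'}.$$

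Then (5) and (3) give $\gamma_i\xi_i(y)\le2^\ell-1$, which proves (i).

Under the hypothesis of (ii), we have $|\xi_i(y')-\xi_i(y)|\le\rho\,(\gamma_i^{-1}+\xi_i(y))$ whenever $\gamma_i>0$. If $\gamma_i=0$, then $H'(y^i,\cdot)=0$. Hence, by (5) and (3),

$$|H'(y',w)-H'(y,w)|\le\rho\big[2R(m+1)\epsilon'+2R\,H'(y,w)\big]\le H'(y,w).$$

Thus $H'(y',w)\ge0$ for every $w$. ∎

We shall use the following result of [1]. *Let $M\subset R^k$, $k\ge2$, be a convex body with centroid $0$, and let $0<\eta\le1$. Then $M$ is covered by at most $C_k\eta^{-(k-1)/2}$ centrally symmetric convex bodies, each of which stays in $(1+\eta)M$ when dilated by the factor 2 about its center. The constant $C_k$ depends only on $k$.*

**Lemma 3.3.** *For $0<\eta\le1$, a nonempty compact convex set $M\subset R^m$ is covered by at most $C\eta^{-(m-1)/2}$ simplices contained in $M+\eta(M-M)$.*

*Proof.* Let $k=\dim M$. If $k\le1$, then $M$ is a simplex. Otherwise apply the quoted result in $\operatorname{aff}M$, with the centroid as origin. Note that $(1+\eta)M\subset M+\eta(M-M)$.

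It remains to cover a body $B=-B$ by $C$ simplices inside $2B$. By John's theorem we may assume that $B$ lies between the balls of radii $1$ and $\sqrt k$ about $0$. Cover the larger ball by simplices of diameter at most 1, and keep those that meet $B$. ∎

**Theorem 3.1.** *Under the assumptions of Section 2, let $t>0$ be exact and let $t'>t^*$. Then, with $R=R(t,t')$ and $\ell=\ell(t')$,*

(i) $N(t')\le C(\sqrt R\,\ell)^{m-1}N(t)$;

(ii) $T(t')\le C(R\,\ell)^{m(m+1)}\,T(t)$.

*Proof.* (i) By Lemma 3.1 it suffices, for a reduced simplex $P$ of dimension $k\ge1$, to cover $P\cap Y$ by $C(\sqrt R\,\ell)^{m-1}$ simplices in $Q_{t'}$. Take $z_i$ and $\rho$ from Lemma 3.2. The $k+1$ convex sets

$$K_j:=\{y\in P\cap Y\mid\xi_j(y)\ge1/(m+1)\}$$

cover $P\cap Y$. Fix a nonempty $K_j$. On it, $z_j$ varies by a factor of at most $m+1$. Use $(\xi_i)_{i\ne j}$ as coordinates on $\operatorname{aff}P$, and give each $y\in K_j$ the index

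$$\iota(y):=\big(\lfloor\log_2z_i(y)\rfloor\big)_{i\ne j}\in\{0,\dots,\lfloor\ell\rfloor\}^k.$$

We first count the indices that occur on the boundary of $K_j$ relative to $\operatorname{aff}P$. Every boundary point has a nonzero outer normal in the closed orthant of some sign vector $\chi\in\{-1,1\}^k$. Two boundary points $y,y'$ with the same $\chi$ cannot satisfy $\chi_i(\xi_i(y')-\xi_i(y))>0$ for all $i\ne j$, since this would violate the supporting inequality at $y$. So their indices cannot differ by a nonzero multiple of $\chi$. The grid of indices is covered by at most $k(\ell+1)^{k-1}$ lines of direction $\chi$. Hence at most

$$2^kk(\ell+1)^{k-1}\le C\ell^{m-1}$$

indices occur on the boundary.

For each such index $\iota$, consider the compact convex set

$$M:=\{y\in K_j\mid2^{\iota_i}\le z_i(y)\le2^{\iota_i+1}\ \text{ for all }i\ne j\}.$$

Every $z_i$, including $z_j$, varies on $M$ by a factor of at most $m+1$. Put $\eta:=\rho/m$. If $y,y_1,y_2\in M$ and $y'=y+\eta(y_1-y_2)$, then

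$$|z_i(y')-z_i(y)|\le\eta m\,z_i(y)=\rho z_i(y).$$

So $M+\eta(M-M)\subset Q_{t'}$ by Lemma 3.2. By Lemma 3.3, $M$ is covered by $CR^{(m-1)/2}$ simplices in $Q_{t'}$.

The boundary of $K_j$ is now covered by $C(\sqrt R\,\ell)^{m-1}$ simplices in $Q_{t'}$. Take the convex hull of each with one fixed point of $K_j$. These hulls cover $K_j$ and lie in the convex set $Q_{t'}$. Each has at most $m+2$ vertices, so it is a union of at most $C$ simplices. This proves (i).

(ii) Take a smallest tree for $t$ and refine its leaves by Lemma 3.1(ii). Let $P$ be a new leaf that meets $Y$. Radial subdivisions of its face $P^+$ are also radial subdivisions of $P$, with the same number of pieces. Corresponding pieces have the same bound $\beta_{t'}$, because $P\cap Y\subset P^+$. It therefore suffices to subdivide $P^+$.

Apply Lemma 3.2 to $P^+$. Let $n$ be the least integer with $(1+\rho)^n>2^\ell$, so that $n\le CR\ell$. The numbers $(1+\rho)^r$, $1\le r\le n$, divide $[1,\infty)$ into $n+1$ closed intervals. For each $i$, perform a binary search among these intervals, cutting every current piece along a level set of $z_i$ by Lemma 3.1(i).

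After at most $(m+1)\lceil\log_2(n+1)\rceil$ rounds, every $z_i$ stays in one interval on every piece. The number of pieces is at most $(2n+2)^{m(m+1)}$. If a piece meets $Y$, Lemma 3.2(i) excludes the unbounded interval, and Lemma 3.2(ii) puts the piece in $Q_{t'}$. The other pieces have $\beta_{t'}=+\infty$. ∎

**Corollary 3.1.** *Under the assumptions of Section 2, let $t^*>0$ and $\ell=\ell(2t^*)$. Then*

$$N(2t^*)\le C\,\ell^{\,m-1}\min_{t\ge t^*}N(t),\qquad T(2t^*)\le C\,\ell^{\,m(m+1)}\min_{t\ge t^*}T(t).$$

*Proof.* For $t\ge t^*$ we have $R(t,2t^*)=2\max\{t^*/t,\ 1-t^*/t\}\le2$. ∎

*Remark 1.* More generally, $R(t,t')\le2$ whenever $t'>t^*$ lies between $t$ and $2t^*$. Up to logarithmic factors, $N$ and $T$ therefore decrease on $[t^*,2t^*]$ and increase on $[2t^*,\infty)$.

*Remark 2.* For $t^*>0$ and $\kappa>1$,

$$\sup_{t\ge t^*}R(t,\kappa t^*)=\max\{\kappa,\ \kappa/(\kappa-1)\}.$$

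Any fixed $\kappa>1$ thus gives the corollary with a constant depending on $\kappa$, and $\kappa=2$ minimizes this supremum. In particular, $t^*$ need only be known within a constant factor. If $t$ is doubled repeatedly from a value in $(0,t^*)$, the *second* exact value lies in $[2t^*,4t^*)$ and is always nearly optimal. The first need not be, as Section 4.3 shows.

## 4. Application to Linear Bilevel Programming

Theorem 3.1 applies to both forms of a linear bilevel program. We now show that the dual form already attains the bound (1). In this section $t^*>0$.

### 4.1. Two Constructions

**Lemma 4.1.** *Let $\Lambda\subset R^m_+$ be a polytope. For $j=1,\dots,q$, let $g_j$ be affine and nonnegative on $\Lambda$, and let $\sigma_j$ be an affine function of one variable that is nonnegative on $[0,1/t^*]$. There is a linear bilevel program whose dual form has $Y=\Lambda$, optimal value $0$ and threshold $t^*$, and for which the functions $L_t(\cdot,x)/t$ at the vertices $x$ of $X$ are*

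$$0,\qquad1-t^*/t,\qquad g_j+\sigma_j(1/t)\quad(j=1,\dots,q).$$

*In particular, for $t\ge t^*$,*

$$Q_t=\{\lambda\in R^m\mid g_j(\lambda)+\sigma_j(1/t)\ge-\epsilon/t\ \text{ for all }j\}. \tag{6}$$

*Proof.* Write $g_j+\sigma_j(s)=\tilde g_j+b_js$, so that $\tilde g_j\ge0$ on $\Lambda$. Put $\tilde g_0:=1$ and $b_0:=-t^*$. Add affine functions $\tilde g_j$, $j>q$, so that

$$\Lambda=\{\lambda\ge0\mid\tilde g_j(\lambda)\ge0\text{ for all }j\}.$$

Let $B_2$ have the columns $\nabla\tilde g_j$, let $d_j:=\tilde g_j(0)$, and let $A_2$ be the identity. The follower's dual feasible set is then $\Lambda$. The leader minimizes $\sum_{j=0}^q b_jv_j$ subject to

$$u+B_2v=p,\qquad\sum_jv_j\le1,\qquad v_j=0\ \ (j>q),\qquad u,v\ge0,$$

where $p$ is so large that $u\ge0$ is redundant.

Thus $X$ is a simplex and $h=\sum_jv_j\tilde g_j(\lambda)$, which gives the listed functions. It follows that $\alpha(t)=0$ for $t\ge t^*$, and that $\alpha(t)\le t-t^*<0$ for $t<t^*$. The point with $v=0$ is feasible, so $\alpha_*=0$. ∎

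In these programs $h(\cdot,x)$ vanishes identically at the point with $v=0$. The infeasibility test in Step 4 of the algorithms of [11] therefore deletes no simplex, and it does not affect the lower bounds below.

Let $0<\theta\le5/6$ and put $\delta:=-\ln(1-\sqrt\theta)$. Then $\delta\le3\sqrt\theta$. For an integer $n\ge2m$ define

$$\mathcal A(\theta,n):=\Big\{(e^{\delta k_1},\dots,e^{\delta k_m})\ \Big|\ k\in Z^m,\ \sum_ik_i=0,\ |k_i|\le n\Big\},\qquad\pi_a(\lambda):=\frac1m\sum_i\frac{\lambda_i}{a_i}.$$

The inequality of arithmetic and geometric means gives $\pi_a(a')\ge1=\pi_a(a)$ for all $a,a'\in\mathcal A(\theta,n)$. For $\Gamma\ge e^{n\delta}$ put

$$\Sigma_\Gamma:=\Big\{\lambda\ge0\ \Big|\ \sum_i\lambda_i\le m\Gamma\Big\}.$$

This simplex contains $\mathcal A(\theta,n)$. For each $a\in\mathcal A(\theta,n)$,

$$0\le\pi_a\le\Gamma^2\ \text{ on }\Sigma_\Gamma,\qquad\pi_a(\lambda)\ge1\ \text{ if }\lambda\ge0\text{ and }\sum_i\lambda_i\ge m\Gamma. \tag{7}$$

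**Lemma 4.2.** *Let $t$ be exact. Suppose that, in some affine coordinates, $\mathcal A(\theta,n)\subset Y$ and $\pi_a\ge1-\theta$ on $Q_t$ for all $a\in\mathcal A(\theta,n)$. Then $N(t)\ge cn^{m-1}$.*

*Proof.* By Lemma 3.1(ii), there is a set $V\subset Q_t$ with $Y\subset\operatorname{conv}V$ and $|V|\le(m+1)4^mN(t)$.

Call $a\in\mathcal A(\theta,n)$ *inner* if its exponents satisfy $|k_i|\le n-m$. Choosing $k_1,\dots,k_{m-1}$ in $[0,n/(2m)]$ shows that there are at least $(n/(2m))^{m-1}$ inner points. For each inner $a$, choose $\lambda\in V$ with $\pi_a(\lambda)\le1$. This is possible because $a\in\operatorname{conv}V$. Put $r_i:=\lambda_i/a_i$.

Fix $j$. Multiplying $a_j$ by $e^{-(m-1)\delta}$ and the other coordinates of $a$ by $e^\delta$ gives a point $a'\in\mathcal A(\theta,n)$. Hence

$$1-\theta\le\pi_{a'}(\lambda)=e^{-\delta}\Big[\pi_a(\lambda)+\frac{e^{m\delta}-1}{m}\,r_j\Big].$$

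Since $(1-\theta)e^\delta=1+\sqrt\theta$, we obtain $(e^{m\delta}-1)r_j\ge m\sqrt\theta$. On the other hand,

$$e^{m\delta}-1=e^{m\delta}\big(1-(1-\sqrt\theta)^m\big)\le m\sqrt\theta\,e^{m\delta}.$$

Thus $r_j\ge e^{-m\delta}$ for every $j$. Since $\sum_ir_i\le m$, also

$$r_j\le1+(m-1)(1-e^{-m\delta})\le e^{m^2\delta}.$$

Consequently $\lambda>0$ and $|\ln\lambda_j-\delta k_j|\le m^2\delta$ for all $j$. One point of $V$ is therefore chosen for at most $(2m^2+1)^m$ inner points, and $|V|\ge cn^{m-1}$. ∎

### 4.2. Sharpness of the Comparison

**Theorem 4.1.** *Let $m\ge2$, $t\ge t^*>0$ and $t'>t^*$, and suppose that $R=R(t,t')\ge3/2$. There are linear bilevel programs with $m$ follower constraints and threshold $t^*$, together with tolerances $\epsilon$ and initial simplices $S_0$, for which $\ell=\ell(t')$ is arbitrarily large and the dual form satisfies*

$$N(t)=T(t)=1,\qquad T(t')\ge N(t')\ge c\big(\sqrt R\,\ell\big)^{m-1}.$$

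*Proof.* Put $\theta:=5/(4R)$, $\epsilon:=t'/(4R)$, $\Gamma:=e^{n\delta}$ and $S_0:=\Sigma_\Gamma$. Let

$$\Lambda:=\{\lambda\in\Sigma_\Gamma\mid\pi_a(\lambda)\ge1\text{ for all }a\in\mathcal A(\theta,n)\}. \tag{8}$$

By the definition of $R$, one of the two functions

$$s\mapsto\frac{t's}{R},\qquad s\mapsto\frac{1-t^*s}{R\,(1-t^*/t')}$$

equals 1 at $s=1/t$. Call it $\sigma$. It is nonnegative on $[0,1/t^*]$, and $\sigma(1/t')=1/R$. Apply Lemma 4.1 to the functions $\pi_a-1$, each paired with $\sigma$.

By (6) and (7) we have $S_0\subset Q_t$, so $N(t)=T(t)=1$. By (6) again, $\pi_a\ge1-\theta$ on $Q_{t'}$. Lemma 4.2 gives $N(t')\ge cn^{m-1}$.

It remains to compare $n$ with $\ell$. The point $(m\Gamma,0,\dots,0)$ lies in $\Lambda$, and $\pi_{(1,\dots,1)}$ equals $\Gamma$ there. Together with (7), this gives

$$t'(\Gamma-1)\le\omega(t')\le t'\Gamma^2.$$

Hence $\ell\to\infty$ as $n\to\infty$, and for large $n$

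$$\ell\le\log_2(2+4R\Gamma^2)\le3n\delta\le11n/\sqrt R.$$

The theorem follows. ∎

*Remark 3.* For every $t'>t^*$, one of $R(t^*,t')$ and $R(2t^*,t')$ is at least $3/2$. So no rule that selects a parameter $t'>t^*$ from $t^*$ alone can improve the factor $\ell^{m-1}$ in Corollary 3.1.

Now take several parameters $t_1,\dots,t_J>t^*$, and consider numbers $\nu_j\ge1$ with

$$\nu_j\le R(t_i,t_j)^{(m-1)/2}\,\nu_i\qquad\text{for all }i,j. \tag{9}$$

Every instance has such a profile, up to logarithmic factors. Indeed, $R(t,t)=1$ and $R(t,t'')\le R(t,t')R(t',t'')$. So the numbers

$$\nu_j:=\min_iR(t_i,t_j)^{(m-1)/2}N(t_i)$$

satisfy (9), and Theorem 3.1 gives $\nu_j\le N(t_j)\le C\ell(t_j)^{m-1}\nu_j$. The next theorem is the converse.

**Theorem 4.2.** *Let $m\ge2$ and $t_1,\dots,t_J>t^*>0$, and let $\nu_1,\dots,\nu_J\ge1$ satisfy (9). There is a linear bilevel program with $m$ follower constraints and threshold $t^*$ whose dual form satisfies, for all sufficiently small $\epsilon>0$,*

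$$c\,\nu_j\le N(t_j)\le CJ\,\nu_j\qquad(j=1,\dots,J).$$

*Proof.* Put $\theta_j:=(6m)^{-2}\nu_j^{-2/(m-1)}$. Then (9) reads $\theta_i\le R(t_i,t_j)\theta_j$. Let $\delta_j$ correspond to $\theta_j$, and put $n_j:=\lfloor1/\delta_j\rfloor$ and $\mathcal A_j:=\mathcal A(\theta_j,n_j)$. We have $n_j\ge2m$ and $n_j^{m-1}\ge c\nu_j$, and (7) holds with $\Gamma=e$. Define

$$\sigma_j(s):=\frac{\theta_j}3\Big(t_js+\frac{1-t^*s}{1-t^*/t_j}\Big).$$

This function is nonnegative on $[0,1/t^*]$, and

$$\sigma_j(1/t_j)=\frac{2\theta_j}3,\qquad\sigma_j(1/t_i)\ge\frac{\theta_j}3R(t_i,t_j)\ge\frac{\theta_i}3. \tag{10}$$

Let $\Pi\subset R^m_+$ be the product of a convex polygon with $J+2$ vertices and an $(m-2)$-simplex. It is a simple polytope. Cut off small, pairwise disjoint corner simplices $S^1,\dots,S^J$ at $J$ of its vertices. The closure $\Pi'$ of the remainder is a simple polytope with at most $CJ$ vertices. Its barycentric subdivision has $m!$ simplices per vertex, hence at most $CJ$ in all.

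Let $\mu_j$ be an affine bijection of $R^m$ that maps $S^j$ onto $\Sigma_e$ and sends the chosen vertex of $\Pi$ to $0$. Then $\mu_j(\Pi)\subset R^m_+$. For $a\in\mathcal A_j$ put $g_{ja}:=\pi_a\circ\mu_j-1$. By (7), $g_{ja}\ge0$ on $\Pi'$ and on every corner other than $S^j$. Apply Lemma 4.1 to

$$\Lambda:=\{\lambda\in\Pi\mid g_{ja}(\lambda)\ge0\text{ for all }j,a\},$$

pairing $g_{ja}$ with $\sigma_j$. Let $\epsilon\le\min_jt_j\theta_j/3$.

For the lower bound, note that $\mu_j^{-1}(\mathcal A_j)\subset\Lambda$. By (6) and (10), $\pi_a\circ\mu_j\ge1-\theta_j$ on $Q_{t_j}$ for all $a\in\mathcal A_j$. Lemma 4.2 gives $N(t_j)\ge c\nu_j$.

For the upper bound, fix $i$ and put $\eta:=\theta_i/(3e^2)$. For each $j$, Lemma 3.3 covers $M:=\Lambda\cap S^j$ by $C\nu_i$ simplices in $M+\eta(M-M)$. By (7), $g_{ja}\ge-\theta_i/3$ on these simplices. By (6) and (10), their intersections with $S^j$ lie in $Q_{t_i}$. Each intersection is a union of at most $C$ simplices. Adding the subdivision of $\Pi'\subset\Lambda$ gives $N(t_i)\le CJ\nu_i$. ∎

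### 4.3. An Example Near the Threshold

Let $0<\theta\le(6m)^{-2}$, $n:=\lfloor1/\delta\rfloor$ and $\Gamma:=e$, and take $\Lambda$ from (8). Apply Lemma 4.1 to the functions $\pi_a-1$, each paired with $\sigma(s):=2(1-t^*s)$. Let $\epsilon:=\theta t^*/2$.

At $t=2t^*$ we have $\sigma(1/t)=1$, so $\Sigma_e\subset Q_t$. For $t^*\le t\le(1+\theta/4)t^*$ we have $\sigma(1/t)+\epsilon/t\le\theta$, so Lemma 4.2 applies. Hence

$$N(2t^*)=1,\qquad N(t)\ge c\,\theta^{-(m-1)/2}\quad\text{for }t^*\le t\le(1+\theta/4)t^*,$$

while $\omega(t)/\epsilon\le C/\theta$ in this range. A parameter at or just above the threshold can thus cost a power of the accuracy where one simplex suffices at $2t^*$. Such parameters are the first exact values reached when $t$ is raised in small steps.

The example also shows that (A) cannot be dropped. Replace $f$ by $f+(1-\theta/4)t^*h$, which depends on both groups of variables. This shifts all parameters, and the new threshold is $\theta t^*/4$. Twice the new threshold corresponds to the old parameter $(1+\theta/4)t^*$, so it needs at least $c\,\theta^{-(m-1)/2}$ simplices. Another exact parameter needs only one, and $\ell$ is at most $C\log(1/\theta)$. Thus Corollary 3.1 fails for this objective as $\theta\to0$.
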